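\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,bbm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newcommand{\1}[1]{\mathbbm{1}\left[#1\right]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\Priv}{\mathsf{OPT}^{\mathsf{private}}}
\newcommand{\Pub}{\mathsf{OPT}^{\mathsf{public}}}
\newcommand{\Pers}{\mathsf{OPT}^{\mathsf{persuasive}}}
\newcommand{\Leak}{\mathsf{OPT}^{\mathsf{leakers}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Bayesian Persuasion against Unknown Leakers:\\ Public Signals and Rare Private Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
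\maketitle

\begin{abstract}
A sender privately persuades $n$ receivers, and up to $k$ of them leak their signals. The sender knows neither who leaks nor who listens, but the leakage pattern is independent of the state and the realized signals. We determine the value of this problem up to an absolute constant, instance by instance, in the model of Haghtalab, Qiao and Yang: two states, binary actions, no externalities, and an arbitrary monotone sender utility.
\begin{itemize}
\item[-] The value is characterized by a linear program, in which the sender sends a public signal and gives each receiver additional private advice with probability at most $1/k$. No scheme guarantees more than the program, whatever its signal space. A lottery over direct schemes guarantees a constant fraction of it, and can be computed in polynomial time with demand queries. If the advice is made rarer by a factor $\epsilon^{-4}$, a $1-O(\epsilon)$ fraction of the resulting program's value can be guaranteed.
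\item[-] The worst-case price of $k$ leakers, relative to private persuasion, is $\Theta(k)$. The previous bound for general monotone utilities was $O(2^k)$, even for uniformly random leakers. The linear bound extends to every finite state space, provided the receivers can be ordered by skepticism.
\end{itemize}
For submodular utilities, the same program also gives a $7$-approximation to the optimal $k$-worst-case persuasive scheme, using $n$ value queries.
\end{abstract}

\section{Introduction}

A sender who commits to an information policy \cite{KG11} can gain a great deal by addressing her receivers separately \cite{AB19,DX17}. The gain depends on discretion. When one skeptical customer posts the cautious advertisement he received, everyone who received an enthusiastic one may reconsider.

Haghtalab, Qiao and Yang \cite{HQY25} began the study of schemes that survive such leakages. They showed that remaining persuasive when each receiver sees $k$ other signals can cost a factor of $\Theta(\min\{2^k,n\})$. They then turned to the sender's \emph{downstream utility}, which is what she earns after the receivers best respond to everything they see. For supermodular utilities and $k$ uniformly random leakers, they reduced the loss to $O(k)$. For XOS utilities, they obtained $O(k)$ under both notions.

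These results concern the worst instance in a class. They do not tell a particular sender what privacy is still worth to her, or which scheme to use. For a general monotone utility, the guarantee also remains exponential in $k$. The obstacles are identified in \cite[Section 5]{HQY25}: downstream utility is discontinuous in the scheme, direct signals are not always optimal, and additional leakages can help the sender.

This paper shows that these obstacles cost only a constant factor when the sender plans for the worst choice of $k$ leakers. What survives of private persuasion is a public signal, supplemented by private advice that each receiver gets with probability about $1/k$.

\subsection{Demonstrative Examples}

\paragraph{Combining public and private advice.}
A seller closes a deal if she convinces a distributor and at least one of $10^6$ customers. The distributor agrees if his observation is at least $10$ times as likely for a good product as for a bad one. Each customer requires a ratio of $10^4$. Consider the probability of a deal when the product is bad. Public signals achieve $10^{-4}$. Private signals achieve $0.1$: recommend a good product to everyone, and with probability $0.1$ recommend a bad one to the distributor and one random customer. This scheme collapses if a single customer broadcasts his signal. The utility is neither supermodular nor XOS, so against $k=100$ leakers the guarantee of \cite{HQY25} is of order $2^{-100}$.

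The following scheme does much better. A good product is recommended to the distributor, and to each customer independently with probability $10^{-3}$. A bad product is recommended, with probability $0.09$, to the distributor and one random customer. For any $100$ leakers, a good product leaves all leaking customers without a recommendation with probability at least $0.9$. Their negative signals are therefore unalarming. Since
\[
10\cdot 0.09\le 0.9
\qquad\text{and}\qquad
10^4\cdot(0.09/10^6)\le 0.9\cdot 10^{-3},
\]
both recommended receivers agree, unless the chosen customer is a leaker. The seller keeps almost $90\%$ of the private value. The distributor's recommendation is in effect public, while each customer's is private and rare.

\paragraph{Why rarity is not enough.}
Any private scheme can be given rare recommendations by running it with probability $1/k$. This does not make it robust. In the hard instance of \cite{HQY25}, the sender needs a random prefix $\{1,\dots,j\}$ of the receivers, and all $n$ prefixes contribute about equally to her utility. However seldom the scheme is run, a leaker near $n/2$ is recommended in half of the outcomes that matter, and his signal is informative.

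Our remedy is to select $O(k)$ receivers as \emph{anchors}, and to announce the most skeptical anchor who is recommended. In this instance the anchors are evenly spaced, and the announcement places $j$ in an interval of length $O(n/k)$. A leaker outside that interval reveals nothing new. We show that suitable anchors exist for every monotone utility, and that announcing them is affordable because the recommendations are rare.

\subsection{Our Results}

Let $\Leak_k$ be the largest expected downstream utility that a scheme can guarantee against all leakage patterns with at most $k$ leakers. Each leaker may be heard by any set of receivers, and the pattern does not depend on the state or the realized signals. Schemes may use arbitrary finite signal spaces. Unless stated otherwise, there are two states and the sender's utility is any monotone set function. Table~\ref{tab:results} summarizes the results.

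\begin{table}[htbp]
\centering\footnotesize
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|l|l|}
\hline
Sender utility & Quantity & Previously \cite{HQY25} & This paper\\
\hline
Monotone & $\Leak_k$, each instance & --- & $\Theta(\LP_k)$, Thm~\ref{thm:main}\\
\hline
Monotone & Worst-case price of $k$ leakers & $O(2^k)$ & $\Theta(k)$, Thms~\ref{thm:states}, \ref{thm:degree}\\
\hline
Supermodular & $\Leak_k$, each instance & --- & $\Theta(\Pub+\Priv/k)$, Thm~\ref{thm:super}\\
\hline
Submodular & $\Pers_k$, each instance & $O(k)$-approximation & $7$-approximation, Thm~\ref{thm:sub}\\
\hline
\end{tabular}
\caption{\footnotesize All hidden constants are absolute. The program $\LP_k$ is defined in Section~\ref{sec:program}.}
\label{tab:results}
\end{table}

\paragraph{A characterization of every instance.}
The main result (Theorem~\ref{thm:main}) is
\[
\max\Big\{\tfrac1{112}\,\LP_k,\ (1-8\epsilon)\,\LP_{k/\epsilon^4}\Big\}\ \le\ \Leak_k\ \le\ \LP_{k+1}\ \le\ \LP_k ,
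\]
where $\LP_K$ optimizes over a public signal and private advice of frequency at most $1/K$. The bound involving $\epsilon$ is useful when private and public persuasion differ only by a constant factor. The constant-factor scheme is a lottery over direct schemes. Hence two signals are within a constant factor of optimal against the least favorable distribution of $k$ leakers. This answers the worst-case version of a question in \cite[Section 5]{HQY25}. Both schemes can be computed in polynomial time with demand queries.

\paragraph{A linear price for all monotone utilities.}
For every leakage distribution with at most $k$ leakers in expectation, some direct scheme earns $\Priv/(96k)$. This covers the $k$-star, $k$-clique and $k$-broadcast models of \cite{HQY25}. It holds for any finite state space if the receivers are ordered by skepticism, as they are when each compares the posterior mean with a threshold. With $k$ leakers and at most $d$ leaked signals per receiver, the worst-case price for two states is $\Theta(\min\{2^d,k\})$. So when the pattern is independent of the signals, a loss of $2^d$ requires $\Omega(2^d)$ distinct leakers.

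\paragraph{Worst-case persuasiveness.}
For submodular utilities, a constant fraction of the program's value is attained by a $k$-worst-case persuasive scheme, the strongest notion of robustness in \cite{HQY25}. This determines $\Pers_k$ within a factor of $7$ on every submodular instance.

\subsection{Related Works}

\paragraph{Leakage-robust persuasion.}
The closest work is \cite{HQY25}, whose model we use. Two ingredients of our schemes come from it. Independent positive signals in the good state are its \emph{subsampling}, and making leakers' signals predictable is its \emph{masking}. There, masking relies on the nested optimal schemes of supermodular utilities and on uniformly random leakers. Anchoring removes both requirements. Theorem~\ref{thm:degree} adapts the binary search argument of \cite{HQY25} to arbitrary schemes. The greedy choice of leakers in Lemma~\ref{lem:structure} is similar in spirit to conditioning on a few coordinates in correlation rounding \cite{RT12}, but it has no additive error.

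\paragraph{Private persuasion.}
Arieli and Babichenko \cite{AB19} introduced the underlying model, and its algorithmic theory was developed in \cite{BB17,DX17}. We use the ellipsoid approach of Dughmi and Xu \cite{DX17}, as well as their use of independent signals and the correlation gap \cite{ADSY12} for submodular utilities.

\paragraph{Information spillover in networks.}
When the network is known, secret sharing can restore the full private value, provided that no receiver sees everything another one sees \cite{GP23,BTXZ22}. Adding links can strictly help the sender \cite{KTZ25}. These effects are why bounds for direct schemes do not automatically extend to all schemes. Algorithms for known forest hierarchies appear in \cite{BTXZ22,Zab26}. Zhang \cite{Zha24} compares public signals with signals that diffuse through a large random network. Robustness to information from outside sources, as opposed to other receivers' signals, is studied in \cite{DP22}.

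\section{Model and preliminaries}

\subsection{Basics of Private Bayesian Persuasion}

The state is $\omega_1$ with probability $\lambda\in(0,1)$, and $\omega_0$ otherwise. The receivers are $N=[n]$, and $[0]=\emptyset$. Each receiver decides whether to adopt. If $A$ is the set of adopters, the sender earns $V(A)$, where $V$ is monotone and $V(\emptyset)=0$.

A \emph{scheme} $\mu=(\mu_0,\mu_1)$ consists of one distribution for each state over signal profiles $s=(s_1,\dots,s_n)$ in a finite product space. It is \emph{direct} if every signal is a bit. A \emph{lottery} over schemes draws one of them independently of the state, tells every receiver which was drawn, and runs it. A lottery is itself a scheme.

Receiver $i$ has a \emph{persuasion level} $\theta_i$, where $1\ge\theta_1\ge\dots\ge\theta_n\ge0$. Larger indices are thus more skeptical. On observing the signals $s_T$ of a set $T\subseteq N$, receiver $i$ adopts if and only if
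\begin{equation}\label{eq:br}
\mu_0(s_T)\le\theta_i\,\mu_1(s_T).
\end{equation}
Summing \eqref{eq:br} over observations gives a fact that we use repeatedly:
\begin{equation}\label{eq:event}
\text{if an event $F$ is determined by $s_T$, and $i$ adopts throughout $F$, then }\mu_0(F)\le\theta_i\,\mu_1(F).
\end{equation}
We write $\Priv$ for the optimal utility when each receiver sees only his own signal, and $\Pub$ for the optimal utility when all receivers get the same signal.

\subsection{Signal Leakages and Notions of Robustness}

A \emph{leakage pattern} is a directed graph $G$ on $N$. Receiver $i$ applies \eqref{eq:br} to the set $T_i$ consisting of himself and his in-neighbors. The \emph{leakers} of $G$ are the vertices with an outgoing edge. Let $U(\mu,G)$ be the sender's expected utility. For a distribution $\cG$ over patterns, drawn independently of the state and the signals, let $U(\mu,\cG)=\E_{G\sim\cG}\,U(\mu,G)$. The utility of a lottery is the average of the utilities of its components.

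\begin{definition}[Robustness to $k$ leakers]
For an integer $k\ge1$,
\[
\Leak_k:=\sup_{\mu}\ \min_{G\text{ with at most $k$ leakers}}U(\mu,G).
\]
\end{definition}

Following \cite{HQY25}, a direct scheme is \emph{$k$-worst-case persuasive} if two conditions hold for every $i$. First, \eqref{eq:br} holds whenever $s_i=1$, $i\in T$ and $|T|\le k+1$. Second, $\mu_0(s_i=0)\ge\theta_i\mu_1(s_i=0)$. These conditions are linear in $\mu$. The \emph{value} of such a scheme is $\E\, V(\{i:s_i=1\})$, and $\Pers_k$ is the largest value. A pattern with $k$ leakers has in-degree at most $k$, so $\Pers_k\le\Leak_k$.

\subsection{The Linear Program and the Main Theorem}\label{sec:program}

An \emph{outcome} is a pair $(b,S)$ with $b\in\{0,\dots,n\}$ and $S\subseteq N$. We think of $[b]$ as persuaded publicly and of $S$ as advised privately, and write $A=[b]\cup S$. For real $K\ge1$, let $\LP_K$ be the value of the following program over probability distributions $\pi_0,\pi_1$ on outcomes:
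\begin{align}
\text{Maximize}\quad&\lambda\,\E_{\pi_1}V(A)+(1-\lambda)\,\E_{\pi_0}V(A)\nonumber\\
\text{subject to}\quad&\pi_0(b=j)\le\theta_j\,\pi_1(b=j)&&\forall j\in N,\tag{P1}\label{P1}\\
&\pi_1(j\in S)\le 1/K,\qquad \pi_0(j\in S)\le\theta_j/K&&\forall j\in N.\tag{P2}\label{P2}
\end{align}
The value $\LP_K$ is nonincreasing in $K$.

Constraint \eqref{P1} alone gives
\begin{equation}\label{eq:pub}
\lambda\,\E_{\pi_1}V([b])+(1-\lambda)\,\E_{\pi_0}V([b])\ \le\ \max_{j\in N}\big(\lambda+(1-\lambda)\theta_j\big)V([j])\ =\ \Pub .
\end{equation}
To see the equality, note that the adopters of a public scheme form a prefix whose law satisfies \eqref{P1}. Conversely, the $j$-th term is attained by recommending $[j]$ always in $\omega_1$ and with probability $\theta_j$ in $\omega_0$, and recommending nobody otherwise. This \emph{prefix scheme} is $k$-worst-case persuasive for every $k$.

\begin{theorem}[Main theorem]\label{thm:main}
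For every instance with two states and a monotone utility, and every $k\ge1$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item There is a lottery $\mu$ over at most $10k$ direct schemes such that $U(\mu,\cG)\ge\LP_k/112$ for every $\cG$ with at most $k$ leakers in expectation.
\item For every $\epsilon\in(0,1/8)$, there is a scheme $\mu$ such that $U(\mu,\cG)\ge(1-8\epsilon)\,\LP_{k/\epsilon^4}$ for every such $\cG$. It consists of a public announcement and one private bit per receiver.
\item There is a distribution $\cG^\star$ over patterns with at most $k$ leakers such that $U(\mu,\cG^\star)\le\LP_{k+1}$ for every scheme $\mu$.
\end{enumerate}
In particular, $\LP_k/112\le\Leak_k\le\LP_{k+1}\le\LP_k$.
\end{theorem}

By averaging in (a), for each such $\cG$ a single direct scheme earns $\LP_k/112$. We prove (a) and (b) in Section~\ref{sec:schemes}, and (c) in Section~\ref{sec:lower}.

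\section{Leakage-Robust Schemes via Anchoring}\label{sec:schemes}

Fix a feasible solution $(\pi_0,\pi_1)$ of $\LP_K$ with objective value $W$. We may assume $W>0$. Its \emph{value distribution} is the probability distribution
\[
\rho(b,S):=\frac{\big(\lambda\pi_1(b,S)+(1-\lambda)\pi_0(b,S)\big)\,V(A)}{W}.
\]
A general monotone utility may lose everything when one adopter defects. We therefore need all of $A$ to adopt, on a set of outcomes that is large under $\rho$.

\subsection{Choosing the Anchors}

Fix $h>0$ and scan $j=n,n-1,\dots,1$. For $j\ge0$, let $j^+$ denote the smallest anchor larger than $j$, or $n+1$ if there is none. This is already determined when the scan reaches $j$. Make $j$ an \emph{anchor} if at least one of the following tests succeeds:
\begin{align}
&\rho(j\in A\text{ and $A$ contains no anchor larger than }j)>h,\tag{T1}\label{T1}\\
&\pi_1(j\le b<j^+)>h.\tag{T2}\label{T2}
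\end{align}
Let $H$ be the set of anchors, and $H_0=H\cup\{0\}$. For an outcome, let $g$ be the largest anchor in $A$, or $0$ if there is none. Define
\[
\beta_a:=\pi_1(a\le b<a^+)\quad(a\in H_0),
\qquad
D_j:=\{j\in A,\ g<j\}\quad(j\in N).
\]
The numbers $\beta_a$ sum to $1$. The scheme will announce $g$ and recommend all of $[g]$. So $D_j$ is the event that $j$ gets a recommendation which the announcement does not predict.

\begin{lemma}[Anchoring]\label{lem:anchor}
There are fewer than $2/h$ anchors, and:
\begin{enumerate}[label=(\roman*)]
\item $\pi_1(g=a)\le\beta_a+1/K$ for all $a\in H_0$;
\item $\pi_0(g=a,\ j\in A)\le\theta_j(\beta_a+1/K)$ for all $a\in H_0$ and $j\ge\max\{a,1\}$;
\item $\rho(D_j)\le h$, $\ \pi_1(D_j)\le h+1/K$ and $\pi_0(D_j)\le\theta_j(h+1/K)$ for all $j\in N$.
\end{enumerate}
\end{lemma}

\begin{proof}
For distinct anchors, the events in \eqref{T1} are disjoint, and so are the events in \eqref{T2}. Each test therefore succeeds fewer than $1/h$ times.

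If $A$ contains no anchor larger than $a$, then $b<a^+$, because $[b]\subseteq A$. Hence, for $j\ge\max\{a,1\}$,
\[
\{g=a,\ j\in A\}\subseteq\{j\le b<a^+\}\cup\{j\in S\}.
\]
By \eqref{P1} and the ordering of the levels, $\pi_0(j\le b<a^+)\le\theta_j\,\pi_1(j\le b<a^+)\le\theta_j\beta_a$. Together with \eqref{P2}, this proves (ii). For $a\ge1$, the same inclusion with $j=a$ proves (i). For $a=0$, (i) holds because $g=0$ implies $b<0^+$.

If $j$ is an anchor, then $D_j$ is empty. Otherwise both tests failed at $j$. The event $D_j$ is then the one in \eqref{T1}, so $\rho(D_j)\le h$. Moreover, $D_j\subseteq\{j\le b<j^+\}\cup\{j\in S\}$. The first of these events has probability at most $h$ under $\pi_1$, and hence at most $\theta_jh$ under $\pi_0$. Now \eqref{P2} gives (iii).
\end{proof}

\subsection{From the Program to a Robust Scheme}

Fix $\alpha>0$ and $\delta\in(0,1)$. For $a\in H_0$, choose weights
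\begin{equation}\label{eq:q}
q_a\ \ge\ \beta_a+1/K+\alpha\,\rho(g=a).
\end{equation}
Put $Q=\sum_a q_a$ and $c=(1-\delta)/Q$. For $j>a$, define
\[
r_{aj}:=\frac{\pi_0(g=a,\ j\in A)}{\theta_j\,q_a},
\]
with $0/0=0$. Lemma~\ref{lem:anchor}(ii) shows that $r_{aj}\in[0,1]$.

The \emph{anchored scheme} draws an announcement $a$ and a set $X$. It sends $(a,x_i)$ to receiver $i$, where $x_i=\1{i\in X}$.
\begin{itemize}
\item \textbf{State $\omega_1$.} With probability $1/Q$, draw an outcome from $\pi_1$, announce $a=g$, and start from $X=[a]\cup A$. For each $a\in H_0$, with probability $(q_a-\pi_1(g=a))/Q$, announce $a$ and start from $X=[a]$. In either case, then add each $j>a$ to $X$ independently with probability $r_{aj}$. We call these additions \emph{decoys}.
\item \textbf{State $\omega_0$.} With probability $c$, draw an outcome from $\pi_0$, announce $a=g$, and set $X=[a]\cup A$. Otherwise announce $\bot$ and set $X=\emptyset$.
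\end{itemize}
The probabilities are nonnegative by Lemma~\ref{lem:anchor}(i). In state $\omega_1$, the announcement is $a$ with probability $q_a/Q$.

\begin{lemma}[Robustness of the anchored scheme]\label{lem:robust}
For every pattern $G$ with $\ell$ leakers, the anchored scheme $\mu$ satisfies
\[
U(\mu,G)\ \ge\ \frac{1-\delta}{Q}\left(1-\ell h-\frac{2\ell\,(h+1/K)}{\alpha\delta}\right)W .
\]
\end{lemma}

\begin{proof}
Let $B$ be the set of leakers. A realization with announcement $a\in H_0$ is \emph{quiet} if $X\cap B\subseteq[a]$. In a quiet realization, every leaker $j$ has the bit $x_j=\1{j\le a}$.

\emph{Step 1: most of the value lies on announcements that are usually quiet.} Let
\[
d_a:=\sum_{j\in B,\ j>a}\big(\pi_1(g=a,\ j\in A)+q_ar_{aj}\big).
\]
A union bound gives $\mu_1(a,\text{ not quiet})\le d_a/Q$. Call $a$ \emph{safe} if $d_a\le\delta q_a$. For safe $a$,
\begin{equation}\label{eq:quiet}
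\mu_1(a,\text{ quiet})\ge(1-\delta)\,q_a/Q=c\,q_a .
\end{equation}
The events $\{g=a,\ j\in A\}$ with $a<j$ partition $D_j$. So Lemma~\ref{lem:anchor}(iii) gives $\sum_ad_a\le2\ell(h+1/K)$. By \eqref{eq:q}, an unsafe $a$ has $\rho(g=a)\le q_a/\alpha<d_a/(\alpha\delta)$.

Call an outcome \emph{good} if $g$ is safe and the outcome lies in no $D_j$ with $j\in B$. Since $\rho(D_j)\le h$, we obtain
\begin{equation}\label{eq:good}
\rho(\text{good})\ \ge\ 1-\ell h-\frac{2\ell\,(h+1/K)}{\alpha\delta}.
\end{equation}

\emph{Step 2: in a quiet realization with a safe announcement $a$, every $i\in X$ adopts.} The observation $o$ of receiver $i$ consists of $a$, the bit $x_i=1$, and the bits $x_j=\1{j\le a}$ of some of the leakers.

Suppose that $i\le a$. Every quiet realization with announcement $a$ produces $o$, so $\mu_1(o)\ge cq_a$ by \eqref{eq:quiet}. Lemma~\ref{lem:anchor}(ii) with $j=a$ gives
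\[
\mu_0(o)\le c\,\pi_0(g=a)\le c\,\theta_aq_a\le\theta_i\,\mu_1(o).
\]
Suppose instead that $i>a$. Then $i\notin B$, since the realization is quiet. In state $\omega_1$ and given $a$, the decoy coin of $i$ is thus independent of quietness. Therefore $\mu_1(o)\ge cq_ar_{ai}$, and
\[
\mu_0(o)\le c\,\pi_0(g=a,\ i\in A)=c\,\theta_iq_ar_{ai}\le\theta_i\,\mu_1(o).
\]
In both cases \eqref{eq:br} holds.

\emph{Step 3: the utility.} Fix a good outcome $(b,S)$ and let $a=g$. In state $\omega_0$, it is drawn with probability $c\,\pi_0(b,S)$, and the realization is then quiet. In state $\omega_1$, it is drawn with probability $\pi_1(b,S)/Q$. The realization is then quiet unless a decoy lands in $B$, which has probability at most
\[
\sum_{j\in B,\ j>a}r_{aj}\le d_a/q_a\le\delta .
\]
By Step 2 and monotonicity, this outcome contributes at least
\[
c\,\big(\lambda\pi_1(b,S)+(1-\lambda)\pi_0(b,S)\big)V(A)=c\,W\rho(b,S)
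\]
to the expected utility. All other contributions are nonnegative, so \eqref{eq:good} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
Start from an optimal solution of $\LP_K$. The bound of Lemma~\ref{lem:robust} is affine and decreasing in $\ell$. It therefore holds with $\ell=k$ for every $\cG$ with at most $k$ leakers in expectation.

For (a), take $K=k$, $h=1/(5k)$, $\alpha=16$ and $\delta=1/2$. Then $|H_0|\le10k$. Choose equality in \eqref{eq:q}, except that $q_0$ is increased by $1$. This gives $Q\le1+10+16+1=28$, so the guarantee is at least
\[
\tfrac1{56}\big(1-\tfrac15-\tfrac3{10}\big)\LP_k=\LP_k/112 .
\]
It remains to make the announcement independent of the state. We have $\pi_0(g=a)\le q_a$ for all $a$: this follows from Lemma~\ref{lem:anchor}(ii) when $a\ge1$, and from $q_0\ge1$ when $a=0$. Thus $\mu_0(a)\le\mu_1(a)$. In state $\omega_0$, replace $\bot$ by the announcement $a$ with probability $\mu_1(a)-\mu_0(a)$, keeping $X=\emptyset$. This changes the probability of no observation in which the receiver's own bit is $1$, so the guarantee is unaffected. The scheme is now a lottery over $|H_0|$ direct schemes.

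For (b), take $K=k/\epsilon^4$, $h=\epsilon^3/k$ and $\alpha=\delta=\epsilon$, with equality in \eqref{eq:q}. Then
\[
Q\le1+\epsilon+(2/h+1)/K\le1+4\epsilon .
\]
The bracket in Lemma~\ref{lem:robust} is $1-\epsilon^3-2\epsilon-2\epsilon^2\ge1-3\epsilon$. Finally, $(1-\epsilon)(1-3\epsilon)/(1+4\epsilon)\ge1-8\epsilon$.
\end{proof}

\subsection{A Linear Price for Arbitrary State Spaces}

Running an optimal private scheme with probability $1/k$, with $b=0$, shows that $\LP_k\ge\Priv/k$. So Theorem~\ref{thm:main} already bounds the price of $k$ leakers by $O(k)$. We now show that this bound does not depend on the number of states.

In this subsection only, $\omega$ is drawn from an arbitrary finite set. Receiver $i$ gains $u_i(\omega)$ by adopting, and adopts when the posterior expectation of $u_i$ is nonnegative. The sender's utility $V_\omega$ is nonnegative and monotone, and may depend on the state. The receivers are \emph{ordered} if, for all $i<j$, every belief that makes $j$ adopt also makes $i$ adopt. The two-state model is ordered. So is the model with real states and $u_i(\omega)=\omega-t_i$, where $t_1\le\dots\le t_n$.

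\begin{theorem}[Ordered receivers]\label{thm:states}
For ordered receivers and every $k\ge1$, there is a lottery $\mu$ over at most $4k$ direct schemes such that $U(\mu,\cG)\ge\Priv/(96k)$ for every $\cG$ with at most $k$ leakers in expectation.
\end{theorem}

\begin{proof}
Assume $\Priv>0$. Let $\varphi$ be the joint law of the state and the adopter set $A$ under an optimal private scheme. Let $\rho(\omega,A)=\varphi(\omega,A)V_\omega(A)/\Priv$. Write $u_j^+$ and $u_j^-$ for the positive and negative parts of $u_j$, and put $w_j=\E[u_j^+]$. Since $\E_\varphi\big[u_j\1{j\in A}\big]\ge0$,
\begin{equation}\label{eq:loss}
\E_\varphi\big[u_j^-\1{j\in A}\big]\le w_j .
\end{equation}

Choose anchors by test \eqref{T1} alone, with $h=1/(4k)$. As in Lemma~\ref{lem:anchor}, $|H_0|\le4k$ and $\rho(D_j)\le1/(4k)$. For $a\in H_0$ and $j>a$, set
\[
q_a=\frac1k+8\rho(g=a),\qquad
r_{aj}=\frac{\E_\varphi\big[u_j^-\1{g=a,\ j\in A}\big]}{k\,q_a\,w_j},
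\]
with $0/0=0$. Then $Q=\sum_aq_a\le12$. By \eqref{eq:loss}, $r_{aj}\le1$ and $\sum_{a<j}q_ar_{aj}\le1/k$.

The lottery selects $a$ with probability $q_a/Q$. The selected scheme sends $1$ to a set $X$, chosen in one of three modes. The mode is independent of the state and is not announced.
\begin{itemize}
\item \textbf{Decoy mode}, with probability $1/2$. If $a\ge1$ and $u_a(\omega)<0$, set $X=\emptyset$. Otherwise start from $X=[a]$, and add each $j>a$ with $u_j(\omega)\ge0$ independently with probability $r_{aj}$.
\item \textbf{Real mode}, with probability $p_a=1/(4kq_a)\le1/4$. Draw $A\sim\varphi(\cdot\mid\omega)$. Set $X=[a]\cup A$ if $g=a$, and $X=\emptyset$ otherwise.
\item \textbf{Idle mode}, with the remaining probability. Set $X=\emptyset$.
\end{itemize}

Fix a pattern with leaker set $B$, where $|B|=\ell$. Call $a$ safe if $\sum_{j\in B,\,j>a}r_{aj}\le1/2$. An unsafe $a$ satisfies
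\[
\rho(g=a)\le q_a/8<\tfrac14\sum_{j\in B,\ j>a}q_ar_{aj},
\]
so $\rho(g\text{ is unsafe})\le\ell/(4k)$. Define good outcomes as before. Then $\rho(\text{good})\ge1-\ell/(2k)$.

Suppose that a good outcome is drawn in real mode with $a=g$. Let $i\in A$, and let $o$ be his observation. Put $j=\max\{i,a\}$. Put $r=1$ if $i\le a$, and $r=r_{ai}$ if $i>a$; in the latter case $i\notin B$. We show that $\E\big[u_j\1{o}\mid a\big]\ge0$ by considering each mode.

In decoy mode, $i\in X$ only if $u_j(\omega)\ge0$. Conversely, suppose that $u_j(\omega)\ge0$. The ordering gives $a=0$ or $u_a(\omega)\ge0$, so $X\supseteq[a]$. Since $a$ is safe, $o$ then occurs with probability at least $r/2$. Decoy mode therefore contributes at least $w_jr/4$.

In real mode, $o$ implies $g=a$ and $j\in A$. This mode therefore contributes at least
\[
-p_a\,\E_\varphi\big[u_j^-\1{g=a,\ j\in A}\big]\ \ge\ -w_jr/4,
\]
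by \eqref{eq:loss} if $i\le a$, and by the definition of $r_{ai}$ if $i>a$. Idle mode never produces $o$.

Thus $j$ would adopt at the belief induced by $o$. Since $i\le j$, receiver $i$ adopts. Each good outcome is drawn in this way with probability $\varphi(\omega,A)\,p_aq_a/Q\ge\varphi(\omega,A)/(48k)$. The utility is consequently at least $\big(1-\frac{\ell}{2k}\big)\Priv/(48k)$. Averaging over $\cG$ proves the theorem.
\end{proof}

\begin{remark}
Without the ordering, the price can be infinite. Take two equally likely states and two receivers, where each receiver adopts when a different state has probability at least $2/3$. Private signals make both adopt with probability $1/2$. If they leak to each other, they share a posterior and never both adopt.
\end{remark}

\section{Lower Bounds on the Price of Robustness}\label{sec:lower}

\subsection{No Scheme Beats the Program}

We return to two states. Leaking more signals can raise the sender's utility, so the pattern must be chosen with care. In ours, a leaker is heard only by receivers with smaller indices. This has two consequences. A receiver's behavior is settled before the less skeptical receivers are considered. Also, anyone who hears a leaker can compute that leaker's action, however the signals are encoded.

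\begin{lemma}[Structure of outcomes]\label{lem:structure}
For every scheme $\mu$ and every $k\ge1$, there are a pattern $G$ with at most $k$ leakers and a map $s\mapsto(b,S)$ with two properties. The laws of $(b,S)$ under $\mu_0$ and $\mu_1$ are feasible for $\LP_{k+1}$. Under $G$, every adopter belongs to $[b]\cup S$.
\end{lemma}

\begin{proof}
Start with $B=\emptyset$ and scan $i=n,n-1,\dots,1$. At step $i$, let $T_i=\{i\}\cup B$. Let $E_i$ be the event that $i$ adopts on observing $s_{T_i}$, and put
\[
F_i:=E_i\setminus\bigcup_{j\in B}E_j .
\]
Then add $i$ to $B$ if $\mu_1(F_i)>1/(k+1)$. At the end, let $G$ have the edges $j\to i$ for all $j\in B$ and $i<j$. Under $G$, receiver $i$ observes exactly $s_{T_i}$.

The events $F_j$ with $j\in B$ are disjoint, and each has $\mu_1$-probability greater than $1/(k+1)$. Hence $|B|\le k$. If $j\in B$ and $j>i$, then $T_j\subseteq T_i$. So $F_i$ is determined by $s_{T_i}$, and \eqref{eq:event} gives
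\begin{equation}\label{eq:F}
\mu_0(F_i)\le\theta_i\,\mu_1(F_i)\qquad\text{for all }i\in N .
\end{equation}

Let $b$ be the largest adopter in $B$, or $0$ if there is none. Let $S=\{i\notin B: F_i\text{ occurs}\}$. For $j\in N$, the event $\{b=j\}$ equals $F_j$ if $j\in B$, and is empty otherwise. So \eqref{eq:F} gives \eqref{P1}. Every $i\notin B$ has $\mu_1(F_i)\le1/(k+1)$, so \eqref{eq:F} also gives \eqref{P2}.

Finally, suppose that $i>b$ adopts. Then $i\notin B$, and no member of $B$ larger than $i$ adopts. Thus $F_i$ occurs, and $i\in S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $G$ range over the finitely many patterns with at most $k$ leakers. By Lemma~\ref{lem:structure} and monotonicity, $\min_GU(\mu,G)\le\LP_{k+1}$ for every $\mu$. The set of payoff vectors $(U(\mu,G))_G$ is bounded. It is convex, because lotteries are schemes. The minimax theorem, applied to its closure and to the simplex of distributions over patterns, yields $\cG^\star$.
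\end{proof}

\subsection{Number of Leakers versus In-Degree}

The next theorem shows that the linear price is tight, even for a known pattern. It also shows that the number of leakers cannot be replaced by the in-degree. The proof adapts \cite[Theorem 4.3]{HQY25}, which concerns persuasive direct schemes.

\begin{theorem}\label{thm:degree}
Let $d,k\ge1$. Over all two-state instances and all distributions $\cG$ on patterns with in-degree at most $d$ and at most $k$ leakers, the supremum of $\Priv/\sup_\mu U(\mu,\cG)$ is $\Theta(\min\{2^d,k\})$. The lower bound holds for a supermodular utility and a single pattern.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:states} and the bound $\Priv\le O(2^d)\,\Pers_d$ of \cite[Theorem 3.3]{HQY25}.

For the lower bound, let $m$ be the largest power of two with $m\le\min\{2^d,k+1\}$, and let $M=m+1$. There are leakers $v_2,\dots,v_m$ and listeners $y_1,\dots,y_m$. The receivers $v_j$ and $y_j$ have \emph{rank} $j$ and persuasion level $M^{-j}$. The utility is the supermodular function
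\[
V(A)=\sum_{j=1}^mM^j\,\1{A\text{ contains all receivers of rank at most }j}.
\]
Choose $\lambda\le1/2$ with $\lambda V(N)\le1$. Nested private recommendations give $\Priv\ge(1-\lambda)m\ge m/2$.

Each leaker sees only his own signal. Consider binary search on $[m]$, where the query ``is the target at least $l$?'' is answered positively if and only if $v_l$ adopts. Listener $y_j$ hears the $\log_2m\le d$ leakers queried on the path to $j$.

Fix any scheme, and let $C_j$ be the event that the search ends at $j$. These events are disjoint, and $C_j$ is determined by the observation of $y_j$. Suppose that all receivers of rank at most $j$ adopt. Then either some $v_l$ with $l>j$ adopts, or $C_j$ occurs and $y_j$ adopts. By \eqref{eq:event}, the expected utility given $\omega_0$ is at most
\[
\sum_{j=1}^mM^j\Big(\sum_{l>j}M^{-l}+M^{-j}\mu_1(C_j)\Big)\le\frac m{M-1}+1=2 .
\]
The total utility is at most $3$, so the price is at least $m/6$.
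\end{proof}

\begin{remark}
It is essential that the pattern be independent of the signals. Take $m=2^k$ above, and let an adversary run the search on the realized signals. If it ends at $j$, the adversary leaks only the $k$ queried signals to $y_j$. On $C_j$, this listener has the same observation as before, so the proof is unchanged. Thus $k$ adaptively chosen leakers can cost a factor $\Omega(2^k)$.
\end{remark}

\section{Algorithms and Closed Forms}

A \emph{demand query} takes prices $z\in\mathbb{R}_{\ge0}^n$ and returns a set $A$ maximizing $V(A)-\sum_{i\in A}z_i$, together with $V(A)$. Such queries can be answered in polynomial time for supermodular and for anonymous utilities. They are also what Dughmi and Xu use to compute optimal private schemes \cite[Theorem 3.1]{DX17}.

\begin{proposition}
Given demand queries, the schemes of Theorem~\ref{thm:main}(a) and (b) can be computed in time polynomial in $n$ and in the bit lengths of the rational data $\lambda,\theta,k,\epsilon$ and the values of $V$.
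\end{proposition}

\begin{proof}
The dual of $\LP_K$ has $3n+2$ variables, and one constraint for each state and outcome. For a fixed state and a fixed $b$, finding the most violated constraint means maximizing $V([b]\cup S)-\sum_{i\in S}z_i$ for some $z\ge0$. By monotonicity, this is a demand query with the prices on $[b]$ set to zero. So $2(n+1)$ queries separate over the dual. The ellipsoid method then finds an optimal primal solution of polynomial support \cite{GLS88}. The anchors, weights and decoy rates are computed by summing over that support.
\end{proof}

For the two standard classes of utilities, the program need not be solved at all.

\begin{theorem}[Supermodular utilities]\label{thm:super}
If $V$ is monotone and supermodular, then
\[
\max\Big\{\Pub,\ \frac{\Priv}{96k}\Big\}\ \le\ \Leak_k\ \le\ \Pub+\frac{\Priv}{k+1}.
\]
\end{theorem}

\begin{proof}
Public schemes are unaffected by leakages, so the lower bound follows from Theorem~\ref{thm:states}.

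Let $\Delta_i=V([i])-V([i-1])\ge0$. Supermodularity gives $V(A)\le\sum_{i\in A}\Delta_i$, and hence $V([b]\cup S)\le V([b])+\sum_{i\in S}\Delta_i$. By \eqref{eq:pub} and \eqref{P2},
\[
\LP_{k+1}\le\Pub+\frac1{k+1}\sum_{i\in N}\big(\lambda+(1-\lambda)\theta_i\big)\Delta_i .
\]
The sum is at most $\Priv$. Indeed, it is the value of the private scheme that recommends $N$ in $\omega_1$ and $\{i:\theta_i\ge Z\}$ in $\omega_0$, where $Z$ is uniform on $[0,1]$. Theorem~\ref{thm:main}(c) completes the proof.
\end{proof}

The hard instance of \cite[Example 4.1]{HQY25} has $\Priv=\Theta(n)$ and $\Pub=\Theta(1)$, so $\Leak_k=\Theta(1+n/k)$ there. Worst-case persuasiveness falls to the public level at $k=\Theta(\log n)$. Leakers chosen in advance must number $\Omega(n)$ to have the same effect.

For $z\in[0,1]^n$, let $\widehat V(z)$ be the expected value of $V$ on a set that contains each $i$ independently with probability $z_i$. We use the correlation gap \cite{ADSY12}: if $V$ is nonnegative, monotone and submodular, and $\Pr[i\in S]\le z_i$ for all $i$, then $\E\,V(S)\le\frac e{e-1}\widehat V(z)$.

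\begin{theorem}[Submodular utilities]\label{thm:sub}
Let $V$ be monotone and submodular, and put
\[
R_k:=2\,\Pub+\frac e{e-1}\,(1-\lambda)\,\widehat V\Big(\frac{\theta}{k+1}\Big).
\]
Then $R_k/7\le\Pers_k\le\Leak_k\le R_k$. A $k$-worst-case persuasive scheme of value at least $R_k/7$ can be constructed from the $n$ values $V([1]),\dots,V([n])$.
\end{theorem}

\begin{proof}
Take a feasible solution of $\LP_{k+1}$. State $\omega_1$ contributes at most $\lambda V(N)\le\Pub$. In state $\omega_0$, use $V([b]\cup S)\le V([b])+V(S)$. The first term contributes at most $\Pub$ by \eqref{eq:pub}. The second is bounded using \eqref{P2} and the correlation gap. Thus $\Leak_k\le\LP_{k+1}\le R_k$.

For the lower bound, we apply the subsampling of \cite[Lemma 3.4]{HQY25} to the independent scheme of \cite{DX17}. Let $\gamma=1/(k+1)$. In $\omega_1$, recommend each receiver independently with probability $\gamma$. In $\omega_0$, with probability $(1-\gamma)^k\ge1/e$, recommend each $i$ independently with probability $\gamma\theta_i$; otherwise recommend nobody.

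Suppose that $s_i=1$ and that $i$ also sees $t$ ones and at most $k$ zeros. This observation has probability at most $\theta_i\gamma^{t+1}(1-\gamma)^k$ in $\omega_0$, and at least $\gamma^{t+1}(1-\gamma)^k$ in $\omega_1$. Also, $\mu_0(s_i=0)\ge1-\gamma=\mu_1(s_i=0)$. So the scheme is $k$-worst-case persuasive, with value at least $(1-\lambda)\widehat V(\gamma\theta)/e$.

Mix this scheme, with weight $5/7$, and the best prefix scheme, with weight $2/7$, without announcing the choice. The mixture is $k$-worst-case persuasive by linearity. Its value is at least $R_k/7$, because $5/e\ge e/(e-1)$.
\end{proof}

\section{Discussion and Open Problems}

\paragraph{A specified leakage distribution.}
Theorem~\ref{thm:main} characterizes the value against the least favorable $k$ leakers. For a specified distribution, such as $k$-broadcast, it gives a guarantee, but the optimum may be larger. We do not determine that optimum, or whether two signals approximate it. Our linear bound for general utilities also does not apply to the $k$-Erd\H{o}s--R\'enyi model of \cite{HQY25}, in which a constant fraction of the receivers leak.

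\paragraph{Leakers who must broadcast.}
The pattern in Lemma~\ref{lem:structure} withholds each leaked signal from the more skeptical receivers. If every leaker is heard by everyone, our schemes keep their guarantees, but the proof of optimality no longer applies. Is $\LP_k$ still the value up to a constant?

\paragraph{More states and sharper constants.}
For ordered receivers, the worst-case price does not depend on the number of states. Is there also a characterization of each instance whose constant does not depend on it? For two states, we have not optimized the factor $112$. It is open whether $\Leak_k$ can be approximated within $1-\epsilon$ in polynomial time with demand queries.

\end{document}
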